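\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\QED}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}

\title{Stability of Large Flocks: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leader is followed on a line by $N$ identical agents. Each reacts linearly to the relative positions and velocities of its nearest neighbors, with weight $1-\rho$ in front and $\rho$ behind. A theorem of Veerman says that this flock is asymptotically, harmonically and impulse stable exactly when both feedback gains are negative and $\rho=\frac12$. We give a short, self-contained proof. It includes the growth rates: for fixed negative gains and $0\le\rho<1$, the peak frequency response of the last agent is linear in $N$ if $\rho=\frac12$, and exponential otherwise. All lower bounds on this peak come from a single frequency, and both linear upper bounds, harmonic and impulse, come from one Cauchy--Schwarz estimate.
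\end{abstract}

\section{Introduction}

Consider a line of cars, each of which watches only the car ahead and the car behind. Suitable feedback makes a disturbance of the first car die out eventually, but in the meantime it may have become very large at the far end. Veerman \cite{V} showed, for the linear model of Section \ref{sec:model} with stabilizing gains, that the amplification is exponential in the length of the line unless the two neighbors receive equal weight. In that case it is linear. Our purpose is to prove this by elementary means.

The proof in \cite{V} starts from the description of the Laplacian spectrum in \cite{FV}. It writes the frequency response in terms of the two roots of a quadratic, studies their moduli when $\rho<\frac12$, and finds a cancellation in their Taylor series when $\rho>\frac12$. The symmetric case is quoted from \cite{VSO,VST}, where the impulse response is analyzed through a pole expansion (see the account in \cite{VT}). These methods give finer asymptotics than we seek here. For later work on the asymmetric model see \cite{TVS}, and for scaling laws in related symmetric platoons see \cite{HB2,HS}.

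The work closest to ours is that of Herman, Martinec, Hur\'ak and \v{S}ebek \cite{HMHS}. For more general vehicles, they factor the frequency response over the Laplacian eigenvalues. When these are bounded away from zero, they obtain exponential growth from a frequency at which every factor has modulus greater than one. This covers $\rho<\frac12$, and we borrow both ideas. Their hypothesis fails for $\rho\ge\frac12$.

Two observations let us treat all weights together. First, at the undamped frequency of the slowest mode, every factor has modulus greater than one, \emph{however small the lowest eigenvalue is}. So the resonance of that mode cannot be cancelled by the others, and a crude Rayleigh quotient estimate gives the lower bound in each of the three regimes. (For $\rho>\frac12$ the response at this frequency was evaluated by residues in \cite{VT}.) Second, in the symmetric case the displacement of the last car is controlled by the potential energy of the chain. This reduces both harmonic and impulse stability to bounds for a single damped oscillator. Energy is a familiar Lyapunov function for symmetric platoons \cite{HB1}, and the weighted inner product we use is the standard one for birth-and-death chains. The argument needs no formulas for eigenvalues or eigenvectors, no asymptotic expansions, and no residues. The works cited are not used in the proofs.

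Section \ref{sec:model} describes the model and Section \ref{sec:stab} states the theorem. Sections \ref{sec:asym}, \ref{sec:harm} and \ref{sec:imp} each deal with one kind of stability. The Appendix, which the theorem does not need, obtains lower bounds on the impulse response from the same formulas.

\medskip
\noindent{\bf Notational Conventions:} Throughout, $N\ge2$ and $\one=(1,\dots,1)^T$. Constants may depend on the gains and on $\rho$, but never on $N$.

\section{The Model}\label{sec:model}

Fix real gains $f,g$ and a weight $\rho\in[0,1]$. Let $z_k$ be the position of agent $k$ minus its prescribed offset in the formation. The orbit $z_0(t)$ of the leader is given. Put $z=(z_1,\dots,z_N)^T$. The equations of motion of \cite{V} are
\begin{equation}\label{eq:model}
\ddot z=P(fy+g\dot y),\qquad\text{where}\quad y=z-z_0\one ,
\end{equation}
and the \emph{reduced Laplacian} $P$ is the $N\times N$ matrix defined by
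\[
(Pu)_k=u_k-(1-\rho)u_{k-1}-\rho u_{k+1}\quad(1\le k<N),\qquad (Pu)_N=u_N-u_{N-1}.
\]
Here, and for every vector $u\in\mathbb C^N$ below, $u_0$ is read as $0$. In the variables $(z,\dot z)$ the homogeneous part of (\ref{eq:model}) has the matrix
\[
M=\begin{pmatrix}0&I\\ fP&gP\end{pmatrix}.
\]

\section{Stability of Flocks}\label{sec:stab}

We recall the three notions used in \cite{V}.

\begin{defn}
The system is `asymptotically stable' if the spectrum of $M$ lies in the open left half plane.
\end{defn}

In that case, for $\RE\nu\ge0$, the forcing $z_0=e^{\nu t}$ admits a unique solution of the form $z=a(\nu)e^{\nu t}$, and all other solutions approach it. The last component $a_N$ of $a$ is the \emph{frequency response} of the trailing car.

\begin{defn}
Put $A_N=\sup_{\omega\in\mathbb R}|a_N(i\omega)|$. An asymptotically stable system is `harmonically stable' if $\limsup_N A_N^{1/N}\le1$.
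\end{defn}

\begin{defn}\label{def:imp}
Give the leader a unit kick: $z_0(t)=t$ for $t\ge0$, with $z(0)=\dot z(0)=0$. Put $Z_N^{(n)}=\sup_{t>0}|\frac{d^n}{dt^n}y_N(t)|$. An asymptotically stable system is `impulse stable' if $\limsup_N (Z_N^{(n)})^{1/N}\le1$ for $n=0,1,2$.
\end{defn}

The following statement contains Theorems 3.4 and 5.5 of \cite{V}.

\begin{theo}\label{theo:main}
System (\ref{eq:model}) has all three stability properties if and only if $f<0$, $g<0$ and $\rho=\frac12$. More precisely:
\begin{itemize}
\item[i)] It is asymptotically stable if and only if $f,g<0$ and $\rho<1$.
\item[ii)] If $f,g<0$ and $\rho\in[0,1)\setminus\{\frac12\}$, there are constants $\Theta\ge\theta>1$ such that $\theta^N\le A_N\le\Theta^N$ for all large $N$.
\item[iii)] If $f,g<0$ and $\rho=\frac12$, there are constants $c,C>0$ such that $cN\le A_N\le CN$.
\item[iv)] If $f,g<0$ and $\rho=\frac12$, there is a constant $C$ such that $Z_N^{(n)}\le CN$ for $n=0,1,2$.
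\end{itemize}
\end{theo}

The first sentence follows at once from i)--iv), which we now prove.

\section{Asymptotic Stability}\label{sec:asym}

For $\rho<1$ put $r=\rho/(1-\rho)$. When $r>0$, give $\mathbb C^N$ the inner product
\[
\langle u,v\rangle=\sum_{k=1}^N m_ku_k\bar v_k,\qquad m_k=r^k+r^{k+1}\quad(k<N),\qquad m_N=r^N .
\]
For $k<N$ we have $m_k(Pu)_k=r^k(u_k-u_{k-1})-r^{k+1}(u_{k+1}-u_k)$. For $k=N$ the same holds without the last term. Summation by parts gives
\begin{equation}\label{eq:form}
\langle Pu,v\rangle=\sum_{k=1}^N r^k(u_k-u_{k-1})\overline{(v_k-v_{k-1})}.
\end{equation}

\begin{prop}\label{prop:spec}
For $\rho\in[0,1)$ the eigenvalues of $P$ are real, with $0<\lambda_1\le\dots\le\lambda_N\le2$. Moreover:
\begin{itemize}
\item[i)] if $\rho<\frac12$, then $\lambda_1\ge\delta:=(1-\sqrt r)^2/(1+r)>0$;
\item[ii)] if $\rho=\frac12$, then $\lambda_1\le3/N^2$;
\item[iii)] if $\rho>\frac12$, then $r>1$ and $\lambda_1\le r^{1-N}$.
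\end{itemize}
\end{prop}

\Proof If $\rho=0$, then $P$ is triangular and every eigenvalue equals $1=\delta$. Otherwise (\ref{eq:form}) shows that $P$ is self-adjoint and positive definite, and that
\[
\langle Pu,u\rangle\le2\sum_k r^k\bigl(|u_k|^2+|u_{k-1}|^2\bigr)=2\|u\|^2 .
\]
It remains to estimate $\lambda_1=\min_{u\neq 0}\langle Pu,u\rangle/\|u\|^2$.

For i), let $X^2=\sum r^k|u_k|^2$. Since $\sum r^k|u_{k-1}|^2\le rX^2$, the triangle inequality gives $\langle Pu,u\rangle^{1/2}\ge(1-\sqrt r)X$. Also $\|u\|^2\le(1+r)X^2$.

For ii), take $u_k=k$: then $\langle Pu,u\rangle=N$ and $\|u\|^2\ge\sum k^2\ge N^3/3$.

For iii), take $u=\one$: then $\langle Pu,u\rangle=r$ and $\|u\|^2\ge r^N$. \QED

\noindent{\bf Proof of Theorem \ref{theo:main} i):} We have
\[
\det(\nu I-M)=\det\bigl(\nu^2I-(f+g\nu)P\bigr)=\prod_j(\nu^2-\lambda_jg\nu-\lambda_jf).
\]
Both roots of a real monic quadratic have negative real part exactly when its other two coefficients are positive. For $\rho<1$ this means $f,g<0$, because $\lambda_j>0$. For $\rho=1$ we have $P\one=0$, so $0$ is an eigenvalue of $M$. \QED

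From now on $f,g<0$ and $\rho<1$. Replacing $t$ by $\sqrt{|f|}\,t$ leaves $A_N$ unchanged and multiplies each $Z_N^{(n)}$ by a constant. We may therefore assume that
\[
f=-1,\qquad g=-\beta,\qquad\beta>0 .
\]

\section{Harmonic Stability}\label{sec:harm}

Let $\RE\nu\ge0$. Substituting $z_0=e^{\nu t}$ and $z=ae^{\nu t}$ in (\ref{eq:model}) gives
\begin{equation}\label{eq:resp}
P(a-\one)=sa,\qquad\text{where}\quad s=\frac{-\nu^2}{1+\beta\nu}.
\end{equation}
By asymptotic stability, $s$ is not an eigenvalue of $P$. The next formula is a case of \cite[Theorem 2]{HMHS}.

\begin{prop}\label{prop:prod}
We have $\ \displaystyle a_N(\nu)=\prod_{j=1}^N\frac{\lambda_j}{\lambda_j-s}\ $ and $\ \displaystyle\prod_{j=1}^N\lambda_j=(1-\rho)^{N-1}$.
\end{prop}

\Proof Equation (\ref{eq:resp}) reads $(P-sI)a=(1-\rho,0,\dots,0)^T$. Deleting the first row and last column of $P-sI$ leaves a triangular matrix with diagonal entries $\rho-1,\dots,\rho-1,-1$. So Cramer's rule gives $a_N\det(P-sI)=(1-\rho)^{N-1}$. At $s=0$ we have $a=\one$, so this constant is $\det P$. \QED

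In particular $a_N(0)=1$. For $\nu=i\omega$ with $\omega\ne0$, put $d_j=\lambda_j/s-1$ and $\xi_j=\lambda_j/\omega^2$. Then $d_j=\xi_j-1+i\beta\lambda_j/\omega$ and $a_N=\prod(1+1/d_j)$, with
\begin{equation}\label{eq:d}
|d_j|^2=(\xi_j-1)^2+\beta^2\lambda_j\xi_j,\qquad
\Bigl|1+\frac1{d_j}\Bigr|^2=1+\frac{2\xi_j-1}{|d_j|^2}.
\end{equation}
If $\xi_j\le\frac12$, then $|d_j|^2\ge\frac14\ge\lambda_j/8$. Otherwise $|d_j|^2\ge\beta^2\lambda_j/2$. Hence, at every nonzero frequency,
\begin{equation}\label{eq:K}
\frac{\sqrt{\lambda_j}}{|d_j|}\le K:=\max\bigl\{\sqrt8,\ \sqrt2/\beta\bigr\}.
\end{equation}

The next proposition says that a small $\lambda_1$ makes one factor large, while a $\lambda_1$ that is not small keeps all $N$ factors away from one.

\begin{prop}\label{prop:lower}
We have $\ \displaystyle A_N^2\ge\frac1{\beta^2\lambda_1}\ $ and $\ \displaystyle A_N^2\ge\Bigl(1+\frac1{2/\lambda_1+2\beta^2}\Bigr)^N$.
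\end{prop}

\Proof Take $\omega^2=\lambda_1$, so that $1\le\xi_j\le2/\lambda_1$ for every $j$. By (\ref{eq:d}),
\[
\Bigl|1+\frac1{d_j}\Bigr|^2\ge1+\frac{\xi_j}{\xi_j^2+\beta^2\lambda_j\xi_j}\ge1+\frac1{2/\lambda_1+2\beta^2}.
\]
Multiplying gives the second inequality. The first holds because all these factors exceed $1$, and the one with $j=1$, where $\xi_1=1$, equals $1+1/(\beta^2\lambda_1)$. \QED

\noindent{\bf Proof of Theorem \ref{theo:main} ii):} Combine Propositions \ref{prop:spec} and \ref{prop:lower}:
\[
A_N\ge\Bigl(1+\frac1{2/\delta+2\beta^2}\Bigr)^{N/2}\quad\text{if }\rho<\tfrac12,\qquad\quad
A_N\ge\frac{r^{(N-1)/2}}{\beta}\quad\text{if }\rho>\tfrac12 .
\]
For the upper bound, (\ref{eq:K}) gives $|1+1/d_j|\le(\sqrt2+K)/\sqrt{\lambda_j}$. By Proposition \ref{prop:prod}, $A_N\le(\sqrt2+K)^N(1-\rho)^{-(N-1)/2}$. \QED

Now let $\rho=\frac12$, so that $r=1$ and $\|\one\|^2=2N-1$. Since $P$ is self-adjoint, we can write $\one=\sum_jv_j$, where the $v_j$ are mutually orthogonal and $Pv_j=\lambda_jv_j$.

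\begin{lem}\label{lem:energy}
If $\rho=\frac12$ and $u=\sum_jc_jv_j$, then $|u_N|\le\sqrt2\,N\max_j\bigl(\sqrt{\lambda_j}\,|c_j|\bigr)$.
\end{lem}

\Proof By the Cauchy--Schwarz inequality and (\ref{eq:form}),
\[
|u_N|^2\le N\sum_k|u_k-u_{k-1}|^2=N\langle Pu,u\rangle=N\sum_j\lambda_j|c_j|^2\|v_j\|^2 .
\]
Finally, $\sum_j\|v_j\|^2=\|\one\|^2<2N$. \QED

\noindent{\bf Proof of Theorem \ref{theo:main} iii):} Propositions \ref{prop:spec} and \ref{prop:lower} give $A_N\ge N/(\sqrt3\,\beta)$. For $\omega\ne0$, Equation (\ref{eq:resp}) says that $(P-sI)(a-\one)=s\one$, that is, $a-\one=\sum_jv_j/d_j$. Lemma \ref{lem:energy} and (\ref{eq:K}) now give $A_N\le1+\sqrt2\,KN$. \QED

\section{Impulse Stability}\label{sec:imp}

The same lemma applies in the time domain.

\medskip
\noindent{\bf Proof of Theorem \ref{theo:main} iv):} After the kick, $\ddot y=-P(y+\beta\dot y)$ with $y(0)=0$ and $\dot y(0)=-\one$. Thus $y=\sum_jc_j(t)v_j$, where
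\[
\ddot c_j=-\lambda_j(c_j+\beta\dot c_j),\qquad c_j(0)=0,\qquad\dot c_j(0)=-1 .
\]
The energy $\dot c_j^2+\lambda_jc_j^2$ starts at $1$ and has derivative $-2\beta\lambda_j\dot c_j^2\le0$. Therefore $\sqrt{\lambda_j}\,|c_j|\le1$ and $|\dot c_j|\le1$, and the equation then gives $|\ddot c_j|\le\sqrt2+2\beta$. Applying Lemma \ref{lem:energy} to $y$, $\dot y$ and $\ddot y$, with $\lambda_j\le2$, we obtain
\[
Z_N^{(0)}\le\sqrt2\,N,\qquad Z_N^{(1)}\le2N,\qquad Z_N^{(2)}\le2(\sqrt2+2\beta)N .
\]
This completes the proof of Theorem \ref{theo:main}. \QED

\section{Appendix: Lower Bounds for the Impulse Response}

Impulse instability of asymmetric flocks was left aside in \cite{V}. It was proved for $\frac12<\rho<1$ and conjectured for $0<\rho<\frac12$ in \cite{VT}. Both ranges appear in \cite[Theorem 4.2]{V2}, which summarizes the work of Veerman and his coauthors; see also \cite{TVS}. The product formula gives a quick proof.

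\begin{prop}
Let $f,g<0$. If $\rho\in[0,1)\setminus\{\frac12\}$, there is a constant $\theta>1$ such that $Z_N^{(0)}\ge\theta^N$ for all large $N$. If $\rho=\frac12$, there is a constant $c>0$ such that $Z_N^{(0)}\ge cN$.
\end{prop}

\Proof Let $\RE\nu>0$, and let $\hat z$ be the Laplace transform of the solution in Definition \ref{def:imp}. Then $\nu^2\hat z$ solves (\ref{eq:resp}), so the transform of $y_N$ is $(a_N(\nu)-1)/\nu^2$. Hence
\begin{equation}\label{eq:laplace}
Z_N^{(0)}\ge\frac{\RE\nu}{|\nu|^2}\,|a_N(\nu)-1| .
\end{equation}

For $\rho\ge\frac12$, take the real value $\nu=\sqrt{\lambda_1}$. All factors in Proposition \ref{prop:prod} lie in $(0,1)$, and the first is $1-1/(2+\beta\nu)$. So $Z_N^{(0)}\ge\lambda_1^{-1/2}/(2+\sqrt2\,\beta)$, and Proposition \ref{prop:spec} applies.

For $\rho<\frac12$, the calculation (\ref{eq:d}) at $\nu=i\sqrt\delta$ shows that $|1-s/\lambda|<1$ for every $\lambda\in[\delta,2]$. By compactness and continuity, there are $q\in(0,1)$ and a nearby $\nu$ with $\RE\nu>0$, both independent of $N$, such that $|1-s/\lambda|\le q$ on that interval. Then $|a_N(\nu)|\ge q^{-N}$, and (\ref{eq:laplace}) finishes the proof. \QED

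\begin{thebibliography}{99}

\bibitem{FV} C. M. da Fonseca, J. J. P. Veerman, \emph{On the Spectra of Certain Directed Paths}, Appl. Math. Lett. 22, 1351--1355, 2009.

\bibitem{HB1} H. Hao, P. Barooah, \emph{Decentralized Control of Large Vehicular Formations: Stability Margin and Sensitivity to External Disturbances}, arXiv:1108.1409, 2011.

\bibitem{HB2} H. Hao, P. Barooah, \emph{Stability and Robustness of Large Platoons of Vehicles with Double-Integrator Models and Nearest Neighbor Interaction}, Int. J. Robust Nonlinear Control, doi:10.1002/rnc.2872, 2012.

\bibitem{HMHS} I. Herman, D. Martinec, Z. Hur\'ak, M. \v{S}ebek, \emph{Nonzero Bound on Fiedler Eigenvalue Causes Exponential Growth of H-infinity Norm of Vehicular Platoon}, arXiv:1409.4605, 2014.

\bibitem{HS} I. Herman, M. \v{S}ebek, \emph{Scaling of H-infinity Norm in Symmetric Bidirectional Platoons}, IFAC Workshop NecSys, 2016.

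\bibitem{TVS} F. M. Tangerman, J. J. P. Veerman, B. D. Sto\v{s}i\'c, \emph{Asymmetric Decentralized Flocks}, IEEE Trans. Automatic Control 57, 2844--2853, 2012.

\bibitem{V} J. J. P. Veerman, \emph{Stability of Large Flocks: an Example}, arXiv:1002.0768, 2010.

\bibitem{V2} J. J. P. Veerman, \emph{Symmetry and Stability of Homogeneous Flocks}, position paper, SciTePress, 2011.

\bibitem{VSO} J. J. P. Veerman, B. D. Sto\v{s}i\'c, A. Olvera, \emph{Spatial Instabilities and Size Limitations of Flocks}, Networks and Heterogeneous Media 2, no. 4, 2007.

\bibitem{VST} J. J. P. Veerman, B. D. Sto\v{s}i\'c, F. M. Tangerman, \emph{Automated Traffic and the Finite Size Resonance}, J. Stat. Phys. 137, 2009.

\bibitem{VT} J. J. P. Veerman, F. M. Tangerman, \emph{Impulse Stability of Large Flocks: an Example}, arXiv:1002.0782, 2010.

\end{thebibliography}

\end{document}
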